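# Theoretical Limits of Lenient Learners: Generations versus Samples under Reward Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much of the advantage of lenience survives noisy rewards. We consider $k$ agents with $n$ actions each, a known reward model, and common payoffs in $[0,1]$ whose unique optimum leads by at least $\Delta$. In each generation, every action is evaluated $M$ times with random collaborators whose identities are not recorded. The learning algorithm is otherwise arbitrary. Without noise, lenience finds the optimum in one generation with polynomial $M$, whereas enumerating the collaborators takes $n^{k-1}$ generations. We bound the best possible saving over enumeration, from above and below, by a quantity that we call the masking number of the reward model. For fixed $k$ and $\Delta$, and models with polynomial covering numbers, the outcome is all or nothing: if polynomial $M$ permits any polynomial saving, then polynomial $M$ permits $O(\ln n)$ generations. Laplace, logistic and Cauchy noise permit this. Gaussian noise of any fixed positive variance does not. For $M\ge n$, its optimal number of generations is $n^{k-1}M^{-(2\gamma+o(1))/\ln\ln M}$ up to an additive polylogarithmic term, where $\gamma=\ln\frac{1+\sqrt\Delta}{1-\sqrt\Delta}$. Finally, for win-or-lose rewards and an inverse-polynomial gap, decentralized learners that share the same plays need nearly $n^{k-1}$ strategy updates with polynomially many plays, while joint-action learners need one.

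**Keywords:** multiagent learning, lenience, cooperative coevolution, independent learners, stochastic rewards, lower bounds

## 1. Introduction

A cooperative learner that cannot see its teammates' actions must judge each of its own actions from a mixture of good and bad collaborations. Panait, Tuyls and Luke (2008) argued that the resulting estimates matter far more than the algorithm that uses them. Their remedy was *lenience*: score an action by the best of several rewards. They proved that sufficiently lenient coevolution reaches the optimum with high probability in two-agent games with deterministic rewards and a unique optimum. Stochastic rewards and larger teams were left for future work.

Noise has proved to be the stubborn case. Suppose a robot finds that a certain grip on a shared load succeeds half of the time. Perhaps the grip is mediocre whatever its partner does. Perhaps it is perfect with one of the partner's two grips and useless with the other. The rewards look the same, yet lenience is justified only in the second situation.

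Much work has gone into this ambiguity. Distributed Q-learning (Lauer and Riedmiller, 2000) has a guarantee in deterministic domains. The FMQ heuristic (Kapetanakis and Kudenko, 2002), hysteretic Q-learning (Matignon et al., 2007) and later lenient algorithms (Wei and Luke, 2016; Palmer et al., 2018) temper their optimism, with empirical success. Guarantees under noise are available when the agents follow a protocol that tests joint actions individually (Brafman and Tennenholtz, 2003; Xu et al., 2026). This gives up the attraction of lenience, which is to assess an action against many collaborators at once.

This paper asks whether *any* method of processing the rewards can retain that ability. We count the generations needed to find an optimum that leads by $\Delta$, when each action receives $M$ rewards per generation and the collaborators are not recorded. There are three results.

1. The possible saving over enumeration is controlled by how many collaborators it takes to disguise an optimal payoff (Theorem 1). For models with polynomial covering numbers, this gives a necessary and sufficient condition for learning in logarithmically many generations from polynomially many rewards (Corollary 1).
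2. For Gaussian noise we find the trade-off between generations and rewards, including the constant in the exponent (Theorem 2). With fixed team size, gap and variance, polynomially many rewards save only a factor $n^{o(1)}$.
3. For win-or-lose rewards and a small gap, the lower bound extends to decentralized agents that learn from the same plays (Theorem 3). Measured by strategy updates, this separates the independent and joint-action learners of Claus and Boutilier (1998).

The closest lower bounds that we know concern matrix-vector queries (Sun et al., 2019), which correspond to two agents that see only expected rewards. They too use communication complexity. Here the learner sees samples from whole reward distributions, which is the information that lenience exploits. Estimating the largest payoff in one noisy mixture is the endpoint problem of Goldenshluger and Tsybakov (2004) and Brunel et al. (2018). Our learners may also choose their mixtures adaptively.

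Section 2 sets up the model, and Section 3 defines masks. Sections 4, 5 and 6 prove the three results. Section 7 discusses their scope.

## 2. Background

This section describes the games, the learners, and the standard inequalities used later.

### 2.1 Coordination Games with Noisy Rewards

There are $k\ge2$ agents with $n\ge2$ actions each, and so $m=n^k$ joint actions $z\in[n]^k$. A *reward model* consists of a set $V\subseteq[0,1]$ of payoffs and a distribution $\mu_a$ on the reals for each $a\in V$. A game is a map $A:[n]^k\to V$, and playing $z$ yields a reward drawn from $\mu_{A(z)}$.

Let $0<\Delta<1$. A game is *$\Delta$-separated* if some $z^\star$ satisfies $A(z)\le A(z^\star)-\Delta$ for all $z\ne z^\star$. The learners know the reward model and $\Delta$, but not $A$.

### 2.2 Learning in Generations

In each generation, an algorithm chooses a population (a mixed strategy) $x^p$ for every agent $p$. Write $x^{-p}(z)=\prod_{q\ne p}x^q(z_q)$. For every agent $p$ and action $i$, the algorithm receives $M$ fresh independent rewards from

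$$G_{p,i}=\sum_{z:\,z_p=i}x^{-p}(z)\,\mu_{A(z)}. \tag{1}$$

After $T$ generations it names a joint action. The algorithm may be randomized, may pool the observations of all agents, and has unlimited memory and computation. This includes cooperative coevolution with independently sampled, unrecorded collaborators, under any fitness rule and any breeding operators.

**Definition 1** *$T^\star(n,M)$ is the least $T$ for which some algorithm names $z^\star$ with probability at least $2/3$ in every $\Delta$-separated game.*

Two benchmarks are useful. *Enumeration* fixes the actions of agents $2,\dots,k$ in each possible way. It takes $n^{k-1}$ generations, provided that $M$ suffices to compare individual payoffs. *Lenience* uses uniform populations, and each agent keeps the action that earned its highest reward. Without noise, this fails with probability at most $ke^{-M/n^{k-1}}$. One generation therefore suffices when $M\ge n^{k-1}\ln(3k)$.

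### 2.3 Distances and Information

We identify measures with their densities relative to a common dominating measure, and write $\|\nu\|=\int|\nu|$. The Hellinger metric $h$ is given by

$$h^2(P,Q)=1-\int\sqrt{PQ}=\tfrac12\int\big(\sqrt P-\sqrt Q\big)^2.$$

Information is measured in bits. We use four facts; see Bar-Yossef et al. (2004) for the first three.

- **(F1)** For every event $E$, $|P(E)-Q(E)|\le\sqrt2\,h(P,Q)$.
- **(F2)** If a fair bit decides whether a sample comes from $P$ or $Q$, the mutual information between the bit and the sample is at least $h^2(P,Q)$.
- **(F3)** If $U_1,U_2,\dots$ are independent given $W$, and $\Pi$ is an $\ell$-bit string, then $\sum_jI(U_j;\Pi\mid W)\le\ell$.
- **(F4)** Consider two processes that each generate a finite sequence of samples. Suppose that, along every history, the squared Hellinger distances between their laws for the next sample sum to at most $\varepsilon$. Then the laws of the whole sequences satisfy $h^2\le\varepsilon$.

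The last fact follows by induction. If the first step has squared distance $u\le\varepsilon$, then $\int\sqrt{PQ}\ge(1-u)(1-\varepsilon+u)\ge1-\varepsilon$.

## 3. Masked Optima

The robot in Section 1 could not distinguish the payoffs $\{1,0\}$ from $\{\frac12,\frac12\}$. The next definition extends this example to all reward models.

**Definition 2** *A mask of size $K$ consists of payoffs $a^\star,a_1,\dots,a_K,b_1,\dots,b_{K-1}\in V$, with every $a_r$ and $b_r$ at most $a^\star-\Delta$. Its residual is*

$$\rho=\mu_{a^\star}+\sum_{r=1}^{K-1}\mu_{b_r}-\sum_{r=1}^{K}\mu_{a_r}.$$

*The masking number $K(\delta)$ is the least size of a mask with $\|\rho\|\le\delta$, or $\infty$ if there is none.*

Without noise, $K(\delta)=\infty$ for $\delta<2$, because no other payoff produces the reward $a^\star$. At the other extreme are *win-or-lose* rewards, where $\mu_a$ is Bernoulli with mean $a$. Taking $K=\lceil1/(1-\Delta)\rceil$, $a^\star=1$, $a_r=1/K$ and $b_r=0$ gives residual zero.

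A mask only describes one misleading mixture, with equal weights. A learner might hope to expose it by changing the weights or by comparing overlapping sets of collaborators. We show next that, for $M$ up to order $1/\delta$, all such strategies gain at most a polynomial in $K(\delta)$, apart from a factor $k\ln(Mm)$.

## 4. Generations Required under a General Reward Model

The lower bound relies on two lemmas. The first is a list version of the gap-$\ell_\infty$ bound of Bar-Yossef et al. (2004), and the proof follows theirs.

**Lemma 1** *Alice holds $s\in\{0,\dots,K\}^m$ and Bob holds $t\in\{0,\dots,K\}^m$. Using public randomness, they exchange $\ell$ bits and produce a public list $L$ of at most $m/10$ coordinates. Suppose that $z^\star\in L$ with probability at least $3/5$ whenever $(s_{z^\star},t_{z^\star})=(K,0)$ and $s_z-t_z\in\{0,1\}$ for all $z\ne z^\star$. Then $\ell\ge m/(196K^2)$.*

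**Proof** Consider the path $(0,0),(1,0),(1,1),(2,1),\dots,(K,K)$, which has $2K$ edges. Independently for each $z$, choose a uniform edge $E_z$, and let $U_z=(s_z,t_z)$ be a uniform endpoint of it. Given the edges $E$, the inputs $s$ and $t$ are independent. Let $R$ be the public randomness, $\Pi$ the transcript, and $I_z=I(U_z;\Pi\mid E,R)$. By (F3), $\sum_zI_z\le\ell$.

Fix $z$. Let $P_{uv}$ be the law of $(E_{-z},R,\Pi)$ when $U_z$ is replaced by $(u,v)$. By (F2), the average of $h^2$ over the edges of the path is at most $I_z$. By the triangle and Cauchy–Schwarz inequalities, the laws at any two points of the path are within distance $2K\sqrt{I_z}$.

Given $(E_{-z},R)$, the probability of each transcript factors as $f(u)g(v)$. We have

$$\sqrt{f(0)f(K)}\,\big(g(0)+g(K)\big)\ge2\sqrt{f(0)g(0)f(K)g(K)}.$$

Summing over transcripts and averaging gives

$$h^2(P_{00},P_{K0})+h^2(P_{0K},P_{KK})\le2h^2(P_{00},P_{KK}).$$

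Hence $P_{K0}$ is within $2(1+\sqrt2)K\sqrt{I_z}$ of the law at every point of the path.

Let $q_z$ be the probability that $z\in L$ under the unmodified random input. By (F1), $3/5-q_z\le7K\sqrt{I_z}$. Since $\sum_zq_z\le m/10$, averaging over $z$ yields $1/2\le7K\sqrt{\ell/m}$. ■

The second lemma lays a mask along this path, so that Alice and Bob can simulate any learner.

**Lemma 2** *Suppose a mask of size $K$ satisfies*

$$\kappa:=\int\min\left(|\rho|,\ \rho^2/\mu_{a^\star}\right)\le\frac1{4000M},$$

*where the ratio is infinite if $\mu_{a^\star}=0$. Let $\mathcal S$ be the set of linear combinations of the mask's distributions whose coefficients have absolute sum at most $3K$. Let $B\ge1$ be an integer such that $2^B$ signed measures approximate all of $\mathcal S$ within $\eta=1/(8000kmM)$ in norm. Then*

$$T^\star(n,M)\ge\frac{n^{k-1}}{400kK^2B}.$$

**Proof** Take a successful algorithm with $T$ generations. We have $T\ge1$, since the optimum can be in any of $m\ge4$ places. We may assume $knT\le m/10$, as otherwise the bound already holds.

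Put $b_0=b_K=a_1$. For $0\le u\le K$, define members of $\mathcal S$ by

$$\alpha_u=\sum_{r=1}^u(\mu_{a_r}-\mu_{b_{r-1}}),\qquad\beta_u=\alpha_u-\mu_{b_u}.$$

They satisfy

$$\alpha_u-\beta_u=\mu_{b_u},\qquad\alpha_u-\beta_{u-1}=\mu_{a_u},\qquad\alpha_K-\beta_0=\mu_{a^\star}-\rho. \tag{2}$$

An input as in Lemma 1 thus describes a $\Delta$-separated game. The payoff is $b_u$ at coordinates $(u,u)$, it is $a_u$ at coordinates $(u,u-1)$, and it is $a^\star$ at $z^\star$.

Alice and Bob run the algorithm with public randomness. In every generation and for every $(p,i)$, they send $B$-bit approximations of, respectively,

$$\sum_{z:\,z_p=i}x^{-p}(z)\alpha_{s_z}\qquad\text{and}\qquad\sum_{z:\,z_p=i}x^{-p}(z)\beta_{t_z}.$$

Both sums lie in $\mathcal S$ by convexity. Let $\hat H$ be the difference of the two approximations. Let $\tilde G$ be its positive part, normalized to a probability distribution (or any fixed distribution if that part is zero). The $M$ rewards are drawn publicly from $\tilde G$. This protocol is defined on all inputs and uses $2BknT$ bits.

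Define the *exposure* of $z$ as the sum of $x^{-p}(z)$ over all generations and agents. The list $L$ consists of the algorithm's answer and all joint actions with exposure above 1. The exposures sum to $knT$, so $|L|\le knT\le m/10$.

We now compare the simulation with a real run on the described game. By Equations 1 and 2, $\hat H$ is within $2\eta$ of $H=G_{p,i}-w\rho$. Here $w=x^{-p}(z^\star)$ if $i=z^\star_p$, and $w=0$ otherwise. Writing $G=G_{p,i}$ and using $G\ge w\mu_{a^\star}$, we obtain

$$\int\big(\sqrt{H^+}-\sqrt G\big)^2\le\int\min\left(|H-G|,\frac{(H-G)^2}{G}\right)\le w\kappa.$$

Likewise, $\int\big(\sqrt{\hat H^+}-\sqrt{H^+}\big)^2\le2\eta$. Normalizing a vector in $L^2$ at most doubles its distance from a given unit vector. Therefore

$$h^2(\tilde G,G)\le8\eta+4w\kappa.$$

Stop both runs just before sampling in the first generation that takes the exposure of $z^\star$ above 1. The stopped run determines whether $z^\star\in L$. Along every stopped history, the squared distances sum to at most

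$$8\eta\,knTM+4M\kappa\le1/500.$$

By (F4) and (F1), the simulated list contains $z^\star$ with probability at least $2/3-\sqrt{2/500}>3/5$. Lemma 1 gives $2BknT\ge m/(196K^2)$. ■

The upper bounds use a simple partition. A *box* is a product subset of $[n]^{k-1}$, and a *group* is a set $\{i\}\times X$ with $X$ a box. If agents $2,\dots,k$ play uniformly on $X$, one generation supplies $M$ rewards from the uniform mixture on each of the $n$ groups over $X$. We say that these groups have been *examined*.

For an integer $1\le K\le n^{k-1}$, the set $[n]^{k-1}$ can be partitioned into at most $4n^{k-1}/K$ boxes of size at most $K$. This is clear if $K=n^{k-1}$. Otherwise, choose $j$ with $n^j\le K<n^{j+1}$. Keep $j$ coordinates whole, cut the next into intervals of length $\lfloor K/n^j\rfloor$ and a remainder, and fix the others. Also, any box with more than one element splits into two boxes, each at most $2/3$ of its size.

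**Theorem 1** *There is an absolute constant $c>0$ such that the following hold for every reward model.*

*(a) If $K=K\big(1/(4000M)\big)$ is finite, then*

$$T^\star(n,M)\ge\frac{c\,n^{k-1}}{kK^3\ln(Mm)}.$$

*(b) Let $\delta>0$, and let $1\le K\le n^{k-1}$ be an integer with $K<K(\delta)$. Suppose that $J$ distributions approximate all the $\mu_a$ within $\delta/(8K)$ in norm. If $M\ge100K^3\delta^{-2}\ln(mJ)$, then*

$$T^\star(n,M)\le\frac{4n^{k-1}}K+5\ln K.$$

**Proof** For (a), we may assume $K\le m$, since $T^\star\ge1$. The mask has at most $2K$ distributions. Rounding their coefficients to multiples of $\eta/(2K)$ gives $B=O(K\ln(Mm))$. As $\kappa\le\|\rho\|$, Lemma 2 applies.

For (b), we use the test events of Yatracos (1985). In any game, the reward law of a given group of size at most $K$ is within $\delta/(8K)$ of one of at most $J^K$ reference mixtures. For each pair of reference mixtures, take the event on which the first density exceeds the second. Call a $\Delta$-separated game *consistent* if, on every examined group, it predicts the observed frequency of each test event within $\delta/(8K)$.

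The procedure below uses at most $2m$ groups. By Hoeffding's inequality, the true game remains consistent except with probability at most

$$4mJ^{2K}e^{-M\delta^2/(32K^2)}\le1/4.$$

Let two consistent games have laws $G$ and $G'$ on an examined group $S$, and let $E$ be the test event of their reference mixtures. Passing to the reference mixtures and back gives

$$\|G-G'\|\le\frac{\delta}{2K}+2|G(E)-G'(E)|\le\frac\delta K.$$

Label the games so that the first has optimal payoff at least that of the second. If $S$ contained the first optimum but not the second, the two lists of payoffs on $S$ would form a mask of size $|S|\le K$ with residual norm at most $\delta$. This contradicts $K<K(\delta)$.

The procedure first examines all groups of the partition. By the preceding paragraph, all consistent games then have their optima in one group. It splits this group in two and examines both parts. Again, all consistent games have their optima in one part. After at most $\log_{3/2}K$ splits, costing two generations each, only $z^\star$ remains. ■

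### 4.1 Easy and Hard Reward Models

Call a model *regular* if, for every $\eta\le1/2$, its distributions can be approximated within $\eta$ by $\eta^{-O(1)}$ distributions. This holds when $V$ is finite, and when $a\mapsto\mu_a$ is Lipschitz in norm.

**Corollary 1** *Fix $k$, $\Delta$ and a regular reward model. The following are equivalent.*

*(i) For some $c>0$, $K(\delta)\ge\delta^{-c}$ for all small $\delta$.*

*(ii) For some integer $C$, $T^\star(n,n^C)=O(\ln n)$.*

*(iii) For some integer $C$ and some $c>0$, $T^\star(n,n^C)\le n^{k-1-c}$ for all large $n$.*

**Proof** Given (i), Theorem 1(b) with $K=n^{k-1}$ and $\delta=n^{-k/c}$ gives (ii). Clearly (ii) implies (iii). Given (iii), Theorem 1(a) shows that $K\big(1/(4000n^C)\big)\ge n^{c/4}$ for large $n$. Since $K(\delta)$ is nonincreasing in $\delta$, (i) follows. ■

Win-or-lose rewards fail these conditions, since their masking number is bounded.

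In contrast, let the reward be $a+Z$, where the characteristic function $\varphi$ of $Z$ satisfies $|\varphi(j)|\ge e^{-C|j|}$ for all integers $j$ and some $C>0$. Laplace, logistic and Cauchy noise have this property, and they are regular. Given a mask, expand $\cos^d(a-a^\star)=\sum_{|j|\le d}\lambda_je^{\mathrm ija}$, where $\sum|\lambda_j|=1$. The function

$$\psi(r)=\sum_{|j|\le d}\lambda_je^{\mathrm ijr}/\varphi(j)$$

is bounded by $e^{Cd}$ and has mean $\cos^d(a-a^\star)$ under $\mu_a$. Integrating it against the residual gives $1-K\cos^d\Delta\le\delta e^{Cd}$. The choice $d=\lfloor C^{-1}\ln(1/(2\delta))\rfloor$ proves (i).

The maximum reward need not be the right estimate in these easy models. Take Laplace noise of unit scale. Compare an action of constant payoff $1/2$ with one that has payoff 1 with probability at most $1/3$, and payoff 0 otherwise. Adjacent intervals of length $1/2$ have noise probabilities within a factor $e^{1/2}<2$. The first action's reward therefore stochastically dominates the second's, and the expected maximum of $N$ rewards prefers it for every $N$.

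## 5. Generations Required under Gaussian Noise

We now take $V=[0,1]$ and $\mu_a=\mathcal N(a,\sigma^2)$. Define

$$\gamma=\ln\frac{1+\sqrt\Delta}{1-\sqrt\Delta},\qquad\text{so that}\qquad\cosh\gamma=\frac{1+\Delta}{1-\Delta}.$$

Let $\tau_d$ be the Chebyshev polynomial of degree $d$, so that $\tau_d(\cosh\gamma)=\cosh(\gamma d)$. We use its classical extremal property: a polynomial of degree at most $d$ that is bounded by 1 on $[-1,1]$ is bounded by $\tau_d(y)$ at each $y>1$.

Moment matching and Hermite estimators are standard tools for Gaussian mixtures (for example, Cai and Low, 2011). A mask additionally needs equal weights. We obtain these from the extreme-point argument for Markov's moment problem (Krein and Nudelman, 1977).

**Lemma 3** *For every $d\ge1$ there is a mask with $a^\star=1$ and size $K\le(d+1)\lceil e^{\gamma d}\rceil+1$ such that*

$$f(1)+\sum_{r=1}^{K-1}f(b_r)=\sum_{r=1}^Kf(a_r)$$

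*for all polynomials $f$ of degree at most $d$.*

**Proof** Let $b=1-\Delta$ and $\Lambda=\lceil e^{\gamma d}\rceil$. The extremal property gives

$$|f(1)-f(b)|\le\Lambda\max_{[0,b]}|f-f(b)|\le\Lambda\int_0^b|f'|.$$

By the Hahn–Banach theorem, there is a measurable $u$ with $|u|\le1$ such that, for all these $f$,

$$f(1)=f(b)+\Lambda\int_0^bf'u. \tag{3}$$

As $u$ ranges over functions bounded by 1, the vectors $\big(\int_0^by^ju(y)\,dy\big)_{j=0}^d$ form a compact convex set. Equation 3 involves only their first $d$ coordinates. Keep those fixed and maximize the last. The resulting point is on the boundary of the set, so the new $u$ maximizes $\int qu$ for some nonzero polynomial $q$ of degree at most $d$. Thus $u=\operatorname{sign}q$ almost everywhere.

The integral in Equation 3 is now a sum of at most $d+1$ differences $f(y)-f(y')$, at points of $[0,b]$ that do not depend on $f$. Repeat each difference $\Lambda$ times, and set $a_K=b$. ■

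**Theorem 2** *Fix $k\ge2$, $\sigma>0$, $0<\Delta<1$ and $\varepsilon>0$. There is a constant $C$ such that, for all large $n$ and all $M\ge n$,*

$$n^{k-1}e^{-(2\gamma+\varepsilon)D}\ \le\ T^\star(n,M)\ \le\ n^{k-1}e^{-(2\gamma-\varepsilon)D}+C\ln^4n,$$

*where $D=\ln M/\ln\ln M$. In every game with payoffs in $[0,1]$, separated or not, the algorithm for the upper bound returns a payoff greater than $\max A-\Delta$ with probability $1-O(1/n)$.*

**Proof** Let $\varepsilon'>0$ be small in terms of $\varepsilon$ and $\gamma$. Implied constants may depend on the fixed parameters. Write $\mathrm{He}_j$ for the Hermite polynomials, which are orthogonal under $\mathcal N(0,1)$ with squared norms $j!$.

*Lower bound.* Their generating function gives

$$\frac{\mu_a(r)}{\mu_1(r)}=\sum_{j\ge0}\frac{(a-1)^j}{\sigma^jj!}\,\mathrm{He}_j\!\left(\frac{r-1}\sigma\right).$$

For a finite combination $\nu=\sum_a\lambda_a\mu_a$, put $\omega_j=\sum_a\lambda_a(a-1)^j$. Then

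$$\|\nu\|^2\le\int\frac{\nu^2}{\mu_1}=\sum_{j\ge0}\frac{\omega_j^2}{\sigma^{2j}j!}. \tag{4}$$

Apply Lemma 3 with $d=\lceil(1+\varepsilon')D\rceil$. The residual has $\omega_j=0$ for $j\le d$, and $|\omega_j|\le2K$ for all $j$. Hence

$$\kappa\le e^{O(d)}/d!=M^{-1-\varepsilon'+o(1)}\le1/(4000M).$$

Members of $\mathcal S$ have $|\omega_j|\le3K$. By the calculation in Equation 4, they are approximated within $\eta$ by keeping $O(\ln(K/\eta))$ Hermite terms and rounding each $\omega_j$ to $O(\ln(K/\eta))$ bits. Since $m\le M^k$, we may take $B=O(\ln^2M)$. Thus $K^2B\le e^{(2\gamma(1+\varepsilon')+o(1))D}$, and Lemma 2 gives the bound.

*Upper bound.* Choose $\Delta'<\Delta$ whose corresponding constant $\gamma'$ satisfies $2\gamma'(1-\varepsilon')>2\gamma-\varepsilon$. Set

$$d=\lfloor(1-\varepsilon')D\rfloor,\qquad K=\min\left(n^{k-1},\lfloor e^{2\gamma'd}/16\rfloor\right).$$

Fix a finite set $\Theta\subset[-1,1-\Delta']$ that meets $[a-\Delta,a-\Delta']$ for every $a\in[0,1]$. For $\theta\in\Theta$ and a group $S$, define

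$$g(a)=\tau_d\!\left(1+\frac{2(a-\theta)}{1-\Delta'}\right),\qquad F(S)=\frac1{|S|}\sum_{z\in S}g(A(z))^2.$$

Payoffs $a\le\theta$ have $|g(a)|\le1$, and payoffs $a\ge\theta+\Delta'$ have $g(a)\ge e^{\gamma'd}/2$. A group of size at most $K$ that contains a payoff of the latter kind therefore has $F(S)\ge4$.

We first show how to estimate $F$. Replace each $a^j$ in $g$ by $\sigma^j\mathrm{He}_j(r/\sigma)$, and call the result $\psi(r)$. If $r=a+\sigma Z$ with $Z$ standard normal, then

$$\sigma^j\mathrm{He}_j(r/\sigma)=\sum_{l=0}^j\binom jl a^{j-l}\sigma^l\mathrm{He}_l(Z).$$

This has mean $a^j$ and second moment at most $j!(1+\sigma)^{2j}$. The coefficients of $g$ are $e^{O(d)}$. So $\psi$ has mean $g(a)$ and second moment at most $e^{O(d)}d!$.

Next we use the random signs of Alon et al. (1999), in the product form of Braverman et al. (2010). Give each action $j$ of each agent $q\ge2$ an independent uniform sign $\xi_q(j)$, and put

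$$Y=|S|^{-1/2}\sum_{z\in S}g(A(z))\prod_{q\ge2}\xi_q(z_q).$$

Then $\mathbb EY^2=F(S)$ and $\mathbb EY^4\le3^{k-1}F(S)^2$. The latter follows by induction over the agents from

$$\mathbb E\Big(\sum_j\xi(j)Y_j\Big)^4\le3\,\mathbb E\Big(\sum_jY_j^2\Big)^2\le3\Big(\sum_j\sqrt{\mathbb EY_j^4}\Big)^2.$$

The signs cut the box of $S$ into at most $2^{k-1}$ boxes, on each of which their product is constant. Examining these and averaging $\psi$ gives an estimate $\hat Y$ with

$$\mathbb E(\hat Y-Y)^2\le Ke^{O(d)}d!/M\le v:=M^{-\varepsilon'/2}.$$

It follows that $\mathbb E|\hat Y^2-Y^2|\le3\sqrt v\max(1,F(S))$.

Let $\zeta=1/(20k\ln n)$, and note that $\sqrt v=o(\zeta)$. By the inequalities of Chebyshev and Markov, the mean of $O(\zeta^{-2})$ independent copies of $\hat Y^2$ is within $\zeta\max(1,F(S))$ of $F(S)$ with probability at least $3/4$. The median of $O(\ln n)$ such means has this accuracy with probability at least $1-n^{-k-1}$. The cost is $O(\ln^3n)$ generations, shared by all $n$ groups over a box. We use $O(n^k)$ estimates, so all are accurate with probability $1-O(1/n)$. Assume that they are.

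For each $\theta$, estimate $F$ on every group of the partition from Section 4. If some estimate is at least 3, select one such group, which has $F\ge2$. Split it repeatedly, always keeping the part with the larger estimate. One part always has $F$ at least that of the whole. Hence, while $F\ge1$, each split retains at least a fraction $1-2\zeta$ of $F$. There are at most $3k\ln n$ splits, so the last remaining joint action has $F\ge1.4$. Its payoff must exceed $\theta$.

Return the joint action found for the largest $\theta$ at which a group was selected. Some $\theta\in\Theta$ lies in $[\max A-\Delta,\max A-\Delta']$, and a group is selected there because one has $F\ge4$. The returned payoff therefore exceeds $\max A-\Delta$. The number of generations is $O\big((n^{k-1}/K+\ln n)\ln^3n\big)$, which gives the bound because $\ln^3n=e^{o(D)}$. ■

Theorem 2 shows that polynomially many rewards leave $T^\star=n^{k-1-o(1)}$. The threshold for polylogarithmically many generations is

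$$M=n^{\left(\frac{k-1}{2\gamma}+o(1)\right)\ln\ln n}.$$

The variance does not appear in the leading term. A learner that records its collaborators, on the other hand, can average the rewards of each joint action separately. It needs one generation with $M=O(n^{k-1}\ln n)$.

## 6. Decentralized Learners with Shared Plays

So far, each agent has been evaluated on its own plays. Independent reinforcement learners share their plays, so their observations are correlated. We now show that this does not rescue them under win-or-lose rewards with a small gap.

A *decentralized algorithm* has $T$ phases. In each phase, every agent privately chooses a mixed strategy, and the team makes $M$ independent plays from these strategies. An agent sees only its own actions and the common rewards. At the end, each agent names an action. The agents may share random coins and agree on any protocol in advance.

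The next lemma says that weak correlations have little effect on a short conversation, however many samples there are. Hadar et al. (2019) proved two-party results of this kind for Gaussian and binary samples.

**Lemma 4** *Let $Z_1,\dots,Z_N\in[n]^k$ be independent, with laws $P_j$. Let $Q_j$ be the product of the marginals of $P_j$, and suppose that $|P_j-Q_j|\le\varepsilon Q_j$ pointwise, where $0<\varepsilon\le1/2$. Agent $p$ sees the $p$th coordinates, and the agents run a deterministic protocol that broadcasts $\ell$ bits. Replacing every $P_j$ by $Q_j$ changes the probability of any set of transcripts by at most $2k\varepsilon\ell$.*

**Proof** The measure $R_j=Q_j+(P_j-Q_j)/\varepsilon$ is a distribution with the same marginals as $Q_j$, and $|R_j-Q_j|\le Q_j$. Fix $\lambda\in[0,\varepsilon]$. Independently for each $j$, with probability $\lambda$ draw $Z_j$ from $R_j$ and set $W_j=Z_j$. Otherwise draw it from $Q_j$ and set $W_j=\bot$. The values $\lambda=0$ and $\lambda=\varepsilon$ give the two experiments to be compared. For a set $\mathcal E$ of transcripts,

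$$\frac d{d\lambda}\Pr(\Pi\in\mathcal E)=\sum_j\sum_z(R_j-Q_j)(z)\Pr(\Pi\in\mathcal E\mid Z_j=z). \tag{5}$$

Fix $j$, and let $\pi$ be the law of $\omega=(W_{-j},\Pi)$ given $W_j=\bot$. Given $W_{-j}$, the other samples are independent across agents. Therefore, on the support of $Q_j$,

$$\Pr(\omega\mid Z_j=z)=\pi(\omega)\prod_pL_p(z_p),$$

where each $L_p\ge0$ depends on $\omega$ and has mean 1 under $Q_j$. Now

$$\prod_pL_p=1+\sum_p(L_p-1)+\sum_{p<q}(L_p-1)(L_q-1)\prod_{r<p}L_r.$$

The first two terms integrate to zero against $R_j-Q_j$. With $v_p=\mathbb E_{Q_j}|L_p-1|$, the third contributes at most $\sum_{p<q}v_pv_q\le\frac k2\sum_pv_p^2$ in absolute value. By Pinsker's inequality, this is at most $k$ times the relative entropy of $Q_j\prod_pL_p$ with respect to $Q_j$.

The measure $Q_j\prod_pL_p$ is the law of $Z_j$ given $\omega$ and $W_j=\bot$. Averaging over $\omega$ thus bounds the absolute value of the $j$th term of Equation 5 by

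$$k\,I(Z_j;\Pi\mid W_{-j},W_j=\bot)=\frac{k}{1-\lambda}\,I(Z_j;\Pi\mid W).$$

By (F3), these bounds sum to at most $2k\ell$. Integrating over $\lambda$ completes the proof. ■

**Theorem 3** *Consider win-or-lose rewards with $V=\{\frac12,\frac12+\Delta,\frac12+2\Delta\}$ and $0<\Delta\le1/(2000k^2m)$. If a decentralized algorithm names $z^\star$ with probability at least $3/4$ in every $\Delta$-separated game, then*

$$T\ge\frac{c\,n^{k-1}}{k\ln(Mm)},$$

*where $c>0$ is an absolute constant.*

**Proof** We may assume $1\le T\le n^{k-1}$. We make three changes to the algorithm, each losing at most $1/100$ in success probability.

First, round all strategies to probability vectors whose entries are multiples of $1/(100knMT)$. Coupling the $kMT$ action draws bounds the loss. The strategies and final answers now form a transcript of $\ell=O(knT\ln(Mm))$ bits. If $\ell>m$, the theorem follows, so assume $\ell\le m$.

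Second, sample in advance $M$ plays for every phase and every rounded strategy profile $x$. Condition on all their rewards and on all the agents' coins. The joint actions remain independent, and a play with reward $r$ has law

$$P(z)\propto\mu_{A(z)}(r)\prod_px^p(z_p).$$

For fixed $r$, any two values of $\mu_{A(z)}(r)$ have ratio at most $e^{5\Delta}$. So $P$ and its marginals are within this factor of $\prod_px^p$ and its marginals. If $Q$ is the product of the marginals of $P$, then

$$|P-Q|\le(e^{5(k+1)\Delta}-1)Q\le10k\Delta\,Q.$$

The transcript is generated by a protocol as in Lemma 4. Making the agents' actions conditionally independent given each reward therefore loses at most $20k^2\Delta m\le1/100$.

Third, simulate this decoupled process in the model of Section 2.2, with one generation per phase. Drawing $i$ from $x^p$ and taking an unused reward from $G_{p,i}$ produces an action and reward with the correct joint law for agent $p$. For each play, draw one such pair for agent 1. For each other agent, draw pairs until the reward agrees with that of agent 1. Each attempt succeeds with probability at least $1/4$, so an agent uses at most $4M$ pairs per phase in expectation. By Markov's inequality and a union bound, $M'=400kMT$ rewards per action suffice except with probability $1/100$.

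The resulting algorithm succeeds with probability above $2/3$, so $T\ge T^\star(n,M')$. Finally, $\mu_{1/2+2\Delta}+\mu_{1/2}=2\mu_{1/2+\Delta}$ gives a mask of size 2 with residual zero. Theorem 1(a) completes the proof. ■

Take $\Delta=1/(2000k^2m)$. Joint-action learners solve these games in one phase of $O(m\Delta^{-2}\ln m)$ uniform plays, by comparing empirical means. Without noise, independent lenient learners solve them in one phase of $2m$ uniform plays, each naming its own part of the best play. The difficulty arises only when noise and unobserved teammates occur together.

## 7. Discussion and Conclusions

Panait et al. (2008) located the obstacle to cooperative learning in the quality of the learners' estimates. Theorem 1 gives that view a precise form for all algorithms that learn in generations from unrecorded collaborators. When a small set of collaborators can disguise an optimal payoff, no use of selection, memory or adaptivity improves much on enumeration. When only large sets can, a suitable estimate recovers a large saving.

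The dividing line is not where the maximum rule would suggest. Laplace noise can deceive that rule at every level of lenience, yet it permits logarithmically many generations. Gaussian noise has lighter tails, yet it permits no polynomial saving from polynomially many rewards. The win-or-lose bounds also apply to stochastic transitions, since a win can be represented by a random move to a rewarding terminal state.

The lower bounds concern worst-case games, and they count generations or phases. They do not restrict learners that revise their strategies $n^{k-1}$ or more times. The upper bounds use a known reward model and a central choice of populations, and the procedure of Theorem 1(b) is not claimed to be computationally efficient. Two questions remain open: whether the gap between $K$ and $K^3$ in Theorem 1 can be closed for general models, and whether Theorem 3 holds when $\Delta$ is a constant.

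## References

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1):137–147, 1999.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4):702–732, 2004.

R. I. Brafman and M. Tennenholtz. Learning to coordinate efficiently: A model-based approach. *Journal of Artificial Intelligence Research*, 19:11–23, 2003.

V. Braverman, K.-M. Chung, Z. Liu, M. Mitzenmacher, and R. Ostrovsky. AMS without 4-wise independence on product domains. In *Proceedings of STACS*, 2010.

V.-E. Brunel, J. M. Klusowski, and D. Yang. Estimation of convex supports from noisy measurements. arXiv:1804.09879, 2018.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2):1012–1041, 2011.

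C. Claus and C. Boutilier. The dynamics of reinforcement learning in cooperative multiagent systems. In *Proceedings of AAAI*, pages 746–752, 1998.

A. Goldenshluger and A. Tsybakov. Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics and Probability Letters*, 68(1):39–49, 2004.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. arXiv:1901.09100, 2019.

S. Kapetanakis and D. Kudenko. Reinforcement learning of coordination in cooperative multi-agent systems. In *Proceedings of AAAI*, 2002.

M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems*. American Mathematical Society, 1977.

M. Lauer and M. Riedmiller. An algorithm for distributed reinforcement learning in cooperative multi-agent systems. In *Proceedings of ICML*, pages 535–542, 2000.

L. Matignon, G. J. Laurent, and N. Le Fort-Piat. Hysteretic Q-learning: An algorithm for decentralized reinforcement learning in cooperative multi-agent teams. In *Proceedings of IROS*, 2007.

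G. Palmer, K. Tuyls, D. Bloembergen, and R. Savani. Lenient multi-agent deep reinforcement learning. In *Proceedings of AAMAS*, 2018.

L. Panait, K. Tuyls, and S. Luke. Theoretical advantages of lenient learners: An evolutionary game theoretic perspective. *Journal of Machine Learning Research*, 9:423–457, 2008.

X. Sun, D. P. Woodruff, G. Yang, and J. Zhang. Querying a matrix through matrix-vector products. arXiv:1906.05736, 2019.

E. Wei and S. Luke. Lenient learning in independent-learner stochastic cooperative games. *Journal of Machine Learning Research*, 17(84):1–42, 2016.

L. Xu, K. Bi, and W. Chang. Decentralized multi-player Q-learning in episodic Markov decision processes with information asymmetry. arXiv:2608.12753, 2026.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2):768–774, 1985.
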